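# Limits of Tuning Nesterov FedAvg: Lower Bounds for Every Schedule with Momentum in [0,1]

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov FedAvg averages the extrapolated iterates of $N$ devices and leaves each device's previous iterate in place. Its known guarantees for strongly convex problems use vanishing momentum and coincide with those of FedAvg. We ask how much can be gained from any predetermined schedule of nonnegative learning rates and momenta in $[0,1]$. We measure the worst case over smooth, strongly convex problems of unrestricted dimension, with condition number $\kappa\ge4$, noise $\sigma$ and heterogeneity $\zeta=O(\sigma)$.

Suppose the method takes $T$ steps in $R$ rounds, with $N$ and $T/R$ tending to infinity. We prove that every such schedule needs $R=\Omega(\kappa N+(\zeta/\sigma)\sqrt{\kappa NT})$ to achieve linear speedup. Up to a logarithmic burn-in, this many rounds suffice without momentum.

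Below this threshold, we determine the optimal error, after the burn-in, among schedules with small per-round steps and bounded error amplification. For fixed problem constants and $\zeta>0$, it has order
$$\min\Big\{\frac1{NR},\ \frac1{NT}+\frac1{T\sqrt{NR}}+\frac1{(NTR)^{2/3}}\Big\}.$$
The obstruction comes from the unaveraged iterate. If that iterate is also averaged, the threshold for fixed problem constants falls to $\tilde\Theta(N^{1/3}+(\zeta^2NT/\sigma^2)^{1/4})$.

## 1. Introduction

This paper studies how far the guarantees for FedAvg with Nesterov updates can be improved by choosing better parameters. Building on Li et al. [3], the note [1] gives an $O(1/T)$ bound for learning rates $\alpha_t\asymp1/t$ and momenta $\beta_t\le\alpha_t$. Qu et al. [2] obtain $O(1/(NT)+E^2/T^2)$, where $E$ is the number of local steps per round. Their bound gives linear speedup with $O(\sqrt{NT})$ rounds, as for plain FedAvg.

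One might attribute the lack of improvement to the small momentum. With $\beta_t$ near one, a gradient can keep moving the model for many rounds. Local steps can then be shorter, which reduces drift between devices. A related method, FedAc [4], lowers the number of rounds from $\tilde O(N)$ to $\tilde O(N^{1/3})$ on identical objectives. We show that no schedule with momentum in $[0,1]$ gives Nesterov FedAvg such a saving.

| Method, with its best schedule | $\zeta=0$ | $\zeta>0$ |
|---|---|---|
| FedAvg | $N$ | $N+\sqrt{NT}$ |
| Nesterov FedAvg, $\beta_t\in[0,1]$ | $N$ | $N+\sqrt{NT}$ |
| The same, with both iterates averaged | $N^{1/3}$ | $N^{1/3}+(NT)^{1/4}$ |

*Table 1. Rounds necessary and sufficient for worst-case linear speedup, up to logarithms, for fixed problem constants and $N,E\to\infty$.*

### 1.1 Our Contributions

All results hold in the setting of Section 2.

First, we prove a lower bound for all predetermined $\alpha_t\ge0$ and $\beta_t\in[0,1]$ (Theorem 1). The parameters may change at every step, and the learning rates may be arbitrarily large. The key observation is that a round with small steps that preserves momentum also multiplies the disagreement between devices by $\Omega(E)$.

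Second, we find the optimal trade-off between error and communication for *regular* schedules, when $\zeta=O(\sigma)$ and $R$ exceeds a burn-in (Theorem 2). Regular schedules have per-round step at most $1/(16L)$ and bounded error amplification. An optimal one uses gradients early in each round and then coasts.

Third, we prove upper and lower bounds for the variant that averages both iterates (Theorem 3). They give the last row of Table 1.

### 1.2 Connections with Earlier Lower Bounds and Momentum Methods

The lower bounds for Local SGD of Woodworth et al. [5], Glasgow et al. [6] and Patel et al. [7] concern a constant learning rate without momentum. Karimireddy et al. [8] allow the learning rate to change between rounds, again without momentum. The limitations of momentum shown in [9] concern partial participation, whereas all devices participate here. We know of no earlier lower bound for Nesterov FedAvg that covers arbitrary momentum schedules in $[0,1]$.

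The methods of Yu et al. [10] and Yuan and Ma [4] average the whole optimizer state. The latter paper also exhibits an instability of Nesterov's method on a single non-quadratic function. The instability we use is different: it is created by communication and is present even at zero curvature.

Hiding a small bump near the optimum follows the two-point method of nonparametric statistics [11]. Our upper bounds use momentum to imitate the separate local and server learning rates of [8]. They borrow the descent argument of that paper and a step-size scheme in the style of Stich [12].

## 2. Setup

We minimize $F=\frac1N\sum_{k=1}^NF_k$, with minimizer $w^*$ and minimum $F^*$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.1 The Nesterov FedAvg Algorithm

Let $T=RE$ and $\mathcal I_E=\{E,2E,\dots\}$. From $y_0^k=w_0^k=w_0$, with $g_t^k$ a stochastic gradient of $F_k$ at $w_t^k$, the algorithm of [1] is
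$$
y_{t+1}^k=w_t^k-\alpha_tg_t^k,\qquad
w_{t+1}^k=\begin{cases}y_{t+1}^k+\beta_t(y_{t+1}^k-y_t^k),&t+1\notin\mathcal I_E,\\[2pt] \frac1N\sum_{j}\big[y_{t+1}^j+\beta_t(y_{t+1}^j-y_t^j)\big],&t+1\in\mathcal I_E.\end{cases}
$$
Round $r$ consists of the times $I_r=\{rE,\dots,rE+E-1\}$. A bar denotes an average over devices.

In terms of the momentum $m=w-y$, a local step reads
$$
m_{t+1}=\beta_t(m_t-\alpha_tg_t),\qquad w_{t+1}=w_t-\alpha_tg_t+m_{t+1}.\tag{1}
$$
The virtual sequences $\bar w_t,\bar m_t$ obey (1) at all times. An individual device obeys it only between communications, because averaging also adds the correction $\bar w-w^k$ to $m^k$.

A **schedule** consists of deterministic numbers $\alpha_t\ge0$ and $\beta_t\in[0,1]$, shared by all devices, and a probability vector $(\lambda_t)_{t=0}^T$. The output is $\hat w=\sum_t\lambda_t\bar w_t$, so the last iterate is allowed. A schedule may depend on $N,E,R$ and on all the constants below.

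### 2.2 Assumptions

**Assumption 1.** Every $F_k$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 3.** $\frac1N\sum_k\|\nabla F_k(w^*)\|^2\le\zeta^2$ and $\|w_0-w^*\|\le D$.

Throughout, $N,E\ge2$, $\kappa=L/\mu\ge4$, $\sigma>0$ and $D\ge\sigma/\mu$. The dimension is unrestricted. In [1, 2], gradients are bounded by a constant $G$ along the trajectory. That constant depends on the schedule, so we use Assumption 3 to compare schedules on a common class.

The **inefficiency** of a schedule is
$$
\Phi=\frac1S\sup\big(\mathbb EF(\hat w)-F^*\big),\qquad S=\frac{\sigma^2}{\mu NT},
$$
where the supremum is over problems satisfying Assumptions 1–3. Linear speedup means $\Phi=O(1)$.

### 2.3 Parameters of a Schedule

For $s\le t$, put $\pi(s,t)=\beta_s\cdots\beta_{t-1}$, with $\pi(s,s)=1$, and define
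$$
K(s,t)=\sum_{j=s}^t\pi(s,j),\qquad \tau_r=\sum_{s\in I_r}\alpha_sK(s,rE+E).
$$
We call $\tau_r$ the *per-round step*. It equals $\alpha E$ for FedAvg with constant learning rate $\alpha$.

Next, run the schedule on the scalar function $\mu z^2$ from $z_0=0$, adding an error $\xi_t$ to the gradient at time $t$. The output has the form $-\sum_ta_t\xi_t$. We call the $a_t$ the *weights* and
$$\Lambda=1+2\mu\sum_t|a_t|$$
the *error amplification*. A schedule is **regular** if $\Lambda\le2$ and $\tau_r\le1/(16L)$ for all $r$.

Our bounds are stated using
$$
\tilde\kappa=\min\{\kappa,4R\},\qquad X=\frac{\tilde\kappa N}{R},\qquad Y=\frac{\tilde\kappa\,\zeta^2NT}{\sigma^2R^2},\qquad \ell=\log_2\Big(2+\frac\zeta\sigma\Big).
$$

## 3. Lower Bound Analysis of Nesterov FedAvg

**Theorem 1.** *In the setting of Section 2, every schedule satisfies $\Phi\gtrsim\Lambda^2$ and*
$$
\Phi\gtrsim\min\left\{\frac E\ell,\ \frac{NR}{\tilde\kappa},\ \frac{X^{1/2}}{\Lambda}+\Big(\frac{Y}{\Lambda^2\ell^2}\Big)^{1/3}\right\}.\tag{2}
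$$
*Consequently, every schedule satisfies*
$$
\Phi\gtrsim\min\left\{\frac E\ell,\ \frac{NR}{\tilde\kappa},\ X^{1/3}+\Big(\frac Y{\ell^2}\Big)^{1/4}\right\}.\tag{3}
$$
*If $\tau_r\le1/(16L)$ for all $r$, the entry $NR/\tilde\kappa$ can be deleted from both bounds.*

**Proof sketch.** We perturb a quadratic in a small neighborhood of its minimizer. To respond to the perturbation, the algorithm must put substantial weight on gradients evaluated there. To keep its variance small, it must spread that weight over many steps.

Noise and heterogeneity push a device out of the neighborhood unless its learning rates are very small. Very small learning rates give enough weight only if momentum survives for many rounds. Surviving momentum amplifies the disagreement stored in the $y^k$, which also pushes the device out. The full proof is in Appendices A and B.

**Corollary 1.** *Consider a sequence of settings with $N\to\infty$, $E\to\infty$ and $\zeta/\sigma$ bounded. Any schedules that achieve linear speedup must have*
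$$R=\Omega\Big(\kappa N+\frac\zeta\sigma\sqrt{\kappa NT}\Big).$$

*Proof.* Both $E/\ell$ and $NR/\tilde\kappa\ge N/4$ diverge, so (3) forces $X,Y=O(1)$. If $\tilde\kappa=4R$, then $X=4N$. Hence eventually $\tilde\kappa=\kappa$, and the bounds on $X$ and $Y$ give the claim. ∎

**Communication complexity.** For fixed problem constants with $\zeta>0$, Corollary 1 shows that the range $E=O(\sqrt{T/N})$ obtained in [2] cannot be enlarged on our problem class by retuning.

**Discussion of the instances.** The local objectives in the proof differ only by linear terms, and they coincide when $\zeta=0$. Theorem 1 therefore also holds under uniformly bounded gradient dissimilarity and identical local Hessians. The instances depend on $N$ and $T$, and their third derivatives are not uniformly bounded.

## 4. Upper Bound Analysis of Nesterov FedAvg

Define the burn-in $P_0=\lceil128\kappa\ln(2+\mu D^2/S)\rceil$. If $R\ge P_0$, then $\tilde\kappa=\kappa$. The proofs for this section are in Appendix C.

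### 4.1 Optimal Regular Schedules

**Theorem 2.** *In the setting of Section 2, let $R\ge P_0$. Some schedule with $\beta_t\equiv0$ has $\Phi\lesssim1+X+Y$, and some regular schedule has $\Phi\lesssim\min\{E,1+X^{1/2}+Y^{1/3}\}$. Hence, if $\zeta\lesssim\sigma$,*
$$
\inf_{\text{regular schedules}}\Phi\ \asymp\ \min\big\{E,\ 1+X^{1/2}+Y^{1/3}\big\}.
$$

**Comparison with related works.** The bound $1+X+Y$ is the familiar rate of FedAvg (see [8, 13]). We include it because it shows that Corollary 1 is tight once $R\ge P_0$.

The second bound has the same threshold for linear speedup but degrades more slowly below it. For example, fix $N$ and the problem constants, with $\zeta>0$, and take $R=P_0\asymp\log T$. The best regular schedule then has error of order $(T\log T)^{-2/3}$, while the drift term in [2] has order $(\log T)^{-2}$.

### 4.2 Averaging Both Iterates

**Theorem 3.** *Modify the algorithm so that $y_t^k$ is also replaced by $\bar y_t$ at the end of each communication step.*

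1. *Theorem 1 holds with $X/R^2$ and $Y/R^2$ in place of $X$ and $Y$.*
2. *If $R\ge P_0$, some schedule has $\Phi\lesssim1+(P_0/R)^2(X+Y)$.*

Arguing as in Corollary 1 gives the last row of Table 1.

## 5. Concluding Remarks

Under the conditions of Corollary 1, momentum in $[0,1]$ does not lower the communication that Nesterov FedAvg needs for linear speedup, beyond the burn-in. Below that threshold, our rate is sharp only for regular schedules. For unrestricted schedules, a gap remains between (3) and Theorem 2. We make no claim about momentum outside $[0,1]$, data-dependent schedules, or classes with bounded third derivatives.

## Appendix A. Weights of the Momentum Recursion

Unrolling (1) from time $t_0$ gives, for $t>t_0$,
$$
\begin{aligned}
w_t&=w_{t_0}+(K(t_0,t)-1)m_{t_0}-\textstyle\sum_{s=t_0}^{t-1}\alpha_sK(s,t)g_s,\\
y_t&=w_{t_0}+(K(t_0,t-1)-1)m_{t_0}-\textstyle\sum_{s=t_0}^{t-1}\alpha_sK(s,t-1)g_s,\\
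m_t&=\pi(t_0,t)m_{t_0}-\textstyle\sum_{s=t_0}^{t-1}\alpha_s\pi(s,t)g_s.
\end{aligned}\tag{4}
$$

**Lemma 1.** *Consider the scalar recursion (1) on $[t_0,t_1]$ with $g_t=h_tw_t+\xi_t$ and output $\sum_{t=t_0}^{t_1}\lambda_tw_t$. Starting from $A_{t_1+1}=W_{t_1}=0$ and $A_{t_1}=\lambda_{t_1}$, define backwards*
$$
C_t=A_{t+1}+\beta_t(A_{t+1}-A_{t+2}),\quad W_t=C_t+\beta_tW_{t+1},\quad a_t=\alpha_tW_t,\quad A_t=A_{t+1}+\lambda_t-h_ta_t.
$$

*(a) With $B_t=W_t-A_{t+1}$, the output equals $A_{t_0}w_{t_0}+B_{t_0}m_{t_0}-\sum_ta_t\xi_t$.*

*(b) Suppose the output is $w_{t_1}$ and all $h_t\in[0,L]$. If $L\sum_t|a_t|\le\frac14$ or $L\sum_t\alpha_tK(t,t_1)\le\frac14$, then $\frac12K(t,t_1)\le W_t\le K(t,t_1)$ for all $t<t_1$.*

*Proof.* (a) We have $B_{t_1}=0$ and $B_t=\beta_t(A_{t+1}+B_{t+1})$. By (1),
$$A_{t+1}w_{t+1}+B_{t+1}m_{t+1}=(A_t-\lambda_t)w_t+B_tm_t-a_t\xi_t.$$
Sum this over $t$.

(b) We have $W_{t_1-1}=1+\beta_{t_1-1}=K(t_1-1,t_1)$. Suppose the claim holds at all indices after $t<t_1-1$. The later weights are then nonnegative, and either hypothesis gives $\sum_{j>t}h_ja_j\le\frac14$. Thus $C_t=A_{t+1}-\beta_th_{t+1}a_{t+1}\in[\frac12,1]$. Since $K(t,t_1)=1+\beta_tK(t+1,t_1)$, the claim holds at $t$. ∎

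From now on, $a_t$ and $W_t$ refer to the interval $[0,T]$, the schedule's output, and $h_t\equiv2\mu$. This agrees with Section 2.3. Both $|A_{t+1}|$ and $|A_{t+1}-A_{t+2}|$ are at most $\Lambda$, so
$$|W_t|\le2\Lambda+\beta_t|W_{t+1}|.\tag{5}$$
Because $W_T=0$, it follows that
$$
\sum_{t<T}(1-\beta_t)|W_{t+1}|\le2\Lambda T,\qquad \sum_{t<T}\big||W_t|-|W_{t+1}|\big|\le4\Lambda T.\tag{6}
$$
The first bound is obtained by summing (5). For the second, $|W_t|$ starts at zero when read backwards, stays nonnegative, and rises by at most $2\Lambda$ per step.

We write $V=\sum_ta_t^2$ and $V_r=\sum_{t\in I_r}a_t^2$.

## Appendix B. Proof of Theorem 1

Replacing $L$ by $\mu\tilde\kappa$ shrinks the problem class and preserves the condition on $\tau_r$. We may therefore assume $4\le\kappa\le4R$. In this appendix, $\Phi$ is any positive number such that the worst-case error is at most $\Phi S$.

### B.1 The Two Instances

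Write $w=(z,x)$ with $z\in\mathbb R$ and $x\in\mathbb R^2\oplus\mathbb R^d$, where $d=(NT)^2$. Start at $w_0=0$. Choose unit vectors $u_1,\dots,u_N\in\mathbb R^2$ that sum to zero. Set
$$
\delta^2=\frac{100\,\Phi S}\mu,\qquad \varepsilon=2\cdot10^4\mu\delta^2,\qquad \rho^2=\frac{2\varepsilon}L,\qquad \nu=\frac\sigma{\sqrt2}.
$$
With $v=\big(z\sqrt{2\mu/\varepsilon},\,x/\rho\big)$ and $q=(1-\|v\|^2)_+$, define for $\vartheta\in\{0,1\}$
$$
F_k^\vartheta(z,x)=\mu z^2+\frac L4\|x\|^2+\zeta\langle u_k,x\rangle-\vartheta\varepsilon\psi(v),\qquad \psi(v)=\frac{v_1q^3}{100}.
$$
The quadratic part equals $\varepsilon\|v\|^2/2$. The function $\psi$ is $C^2$, and differentiation gives $\|\nabla^2\psi\|\le(12+6+24)/100<\frac12$. Hence $\nabla^2F_k^\vartheta$ lies between $\frac12$ and $\frac32$ times $\mathrm{diag}(2\mu,\frac L2I)$, and Assumption 1 holds.

Since $100\,\partial_1\psi=q^3-6v_1^2q^2\in[-1,1]$, the gradients have the form
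$$
\partial_zF_k^\vartheta=2\mu z-\vartheta p(w),\qquad \nabla_xF_k^\vartheta=h(w)\,x+\zeta u_k.\tag{7}
$$
Here $|p|\le2\mu\delta$, and $p=0$ when $\|x\|\ge\rho$. The factor $h=\frac L2(1+0.06\,\vartheta v_1q^2)$ is a scalar in $[0,L]$.

For $\vartheta=0$ the minimizer is $0$. For $\vartheta=1$ it is $(z^*,0)$, and the stationarity equation $v_1=\partial_1\psi$ gives $z^*\in[0.9\delta,\delta]$. In both cases $\|\nabla F_k(w^*)\|=\zeta$.

Each stochastic gradient adds $\pm\nu$ to the $z$-coordinate and $\pm\nu$ to a uniformly random coordinate $J_t^k$ of $\mathbb R^d$. All signs and indices are uniform and independent, so Assumption 2 holds.

We say that device $k$ is **near** at time $t$ if $\|x_t^k\|<\rho$.

**Lemma 2.** *We have $V\le2\Phi/(\mu^2T)$ and $\Lambda\le1+\sqrt{8\Phi}$. If $\Phi\le NT/100$, then on the instance $\vartheta=1$ there is an outcome in which all $J_t^k$ are distinct and some device has a set $\mathcal N$ of near times with*
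$$\sum_{t\in\mathcal N}|a_t|\ge\frac1{4\mu}.\tag{8}$$

*Proof.* Let $\bar\xi_t$ be the average noise in the $z$-coordinate, and let $Z=\sum_ta_t\frac1N\sum_kp(w_t^k)$. By (7) and Lemma 1,
$$\hat z=-\sum_ta_t\bar\xi_t+\vartheta Z.$$
For $\vartheta=0$, the error is at least $\mu\,\mathbb E(\sum_ta_t\bar\xi_t)^2=\mu\sigma^2V/(2N)$. This bounds $V$, and Cauchy–Schwarz then bounds $\Lambda$. It also gives $\mathbb E(\sum_ta_t\bar\xi_t)^2\le\delta^2/100$.

If $\Phi\le NT/100$, then $\delta\le D$, so the instance $\vartheta=1$ satisfies Assumption 3. Strong convexity gives $\mathbb E(\hat z-z^*)^2\le\delta^2/50$. Therefore $\mathbb E(Z-z^*)^2\le\delta^2/16$, and
$$\mathbb P(Z<\delta/2)\le(0.25/0.4)^2<0.4.$$
Two of the indices coincide with probability at most $\frac12$. So some outcome has distinct indices and $Z\ge\delta/2$. Since $|p|\le2\mu\delta$ and $p$ vanishes outside near times, (8) holds for some device. ∎

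Combining (8) with the bound on $V$ gives $\Phi\ge1/32$. If instead $\Phi>NT/100$, then $\Phi\gtrsim E$ and (2) is immediate. In both cases $\Phi\gtrsim1$, so $\Phi\gtrsim\Lambda^2$.

We now fix the outcome and the device $k$ from Lemma 2. The rest of the argument is deterministic.

### B.2 The Weight Collected in One Round

We use the hypothesis
$$
L\rho\sqrt E\le\nu/32\qquad\text{or}\qquad \tau_r\le1/(16L)\ \text{ for all }r.\tag{H}
$$

**Lemma 3.** *Assume (H). Let $n$ be an integer with $64\ell\le n\le E$, and let $M\ge\max_{s\in I_r}|W_s|$. Then*
$$
\sum_{s\in\mathcal N\cap I_r}|a_s|\lesssim\sqrt{nV_r}+(\Lambda E+M)\frac{\rho}{\sigma\sqrt n}.
$$
*If $L\rho\le\zeta/10$, the same bound holds with $\zeta n$ in place of $\sigma\sqrt n$.*

*Proof.* We may assume that the round has at least two near times. Let $t'$ be the first and $t$ the last. By Cauchy–Schwarz, any $O(n)$ times in the round contribute $O(\sqrt{nV_r})$, so we may discard that many.

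Iterating (5) and using $K(s,t)\ge(t-s)\pi(s,t)$ gives
$$|a_s|\le\alpha_sK(s,t)\,(2\Lambda+M/n)\qquad(rE\le s\le t-n).\tag{9}$$

*Step 1: the effect of noise.* For $rE\le s<t$, coordinate $J_s^k$ is zero until it receives its only noise input, at time $s$. By (7), all these coordinates see the same curvatures $h_j=h(w_j^k)$.

Apply Lemma 1 on $[rE,t]$ with these curvatures and output $w_t$, and call its weights $\tilde a_s$. Coordinate $J_s^k$ of $x_t^k$ equals $\pm\nu\tilde a_s$. Since $t$ is near, $\sum_s\tilde a_s^2\le\rho^2/\nu^2$.

The first alternative in (H) now gives $L\sum_s|\tilde a_s|\le1/32$. Under either alternative, Lemma 1(b) applies and yields
$$
\sum_{s=rE}^{t-1}\alpha_s^2K(s,t)^2\le\frac{4\rho^2}{\nu^2},\qquad L\sum_{s=rE}^{t-1}\alpha_sK(s,t)\le\frac1{16}.\tag{10}
$$
The derivation of (9) also gives that inequality with $M/(t-s)$ in place of $M/n$. By Cauchy–Schwarz,
$$\sum_{s=rE}^{t-n}|a_s|\le\frac{2\rho}\nu\Big(2\Lambda\sqrt E+M\sqrt{2/n}\Big).$$
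Since $\sqrt E\le E/\sqrt n$, the first claim follows.

*Step 2: the force along $u_k$.* Assume $L\rho\le\zeta/10$. Let $e_s$ and $m_s$ be the components along $u_k$ of the device's position and momentum. They obey (1) with gradient $f_s=\zeta+h_se_s$.

Put $e_{\max}=\max_{t'\le j\le t}|e_j|$ and apply (4) from time $t'$. By (10), the gradient sum at any time $j\le t$ is at most $Q=(\zeta+Le_{\max})/(16L)$ in absolute value. Since both $t'$ and $t$ are near,
$$(K(t',t)-1)|m_{t'}|\le2\rho+Q.$$
As $K(t',j)$ is nondecreasing in $j$, we get $e_{\max}\le3\rho+2Q$. This implies $Le_{\max}\le\zeta/2$. Hence $f_s\in[\zeta/2,3\zeta/2]$ on $[t',t]$.

Define the velocity $v_s=m_s-\alpha_sf_s$, so that $m_{s+1}=\beta_sv_s$. Let $s_*$ be the first $s\in[t',t)$ with $v_s<0$, or $s_*=t$ if there is none.

*Step 3: near times after $s_*$.* The momentum is nonpositive on $(s_*,t]$. If $j$ is the first near time in this interval, (4) gives
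$$e_t\le e_j-\frac\zeta2\sum_{s=j}^{t-1}\alpha_sK(s,t).$$
The sum is therefore at most $4\rho/\zeta$. By (9), near times in $(s_*,t-n]$ have total weight at most $(4\rho/\zeta)(2\Lambda+M/n)$.

*Step 4: near times before $s_*$.* List them as $t'=s_1<\dots<s_p$. We may assume $p>2n$. Let $G_j=\rho-(e_j-m_j)$, so that $G_j-G_{j+1}=v_j\ge0$ for $t'\le j\le s_p$.

At each listed time $s$ we have $G_{s+1}=\rho-e_s+\alpha_sf_s$. Taking $s=s_p$ shows that $G\ge0$ on $[t',s_p+1]$. Taking $s=t'$ and using (10) gives
$$G_{s_2}\le G_{t'+1}\le2\rho+3\rho\zeta/\nu.$$
For $i\ge2$,
$$G_{s_{i+1}}\le2\rho+v_{s_{i+1}-1}\le2\rho+G_{s_i}-G_{s_{i+1}}.$$
Thus $G_{s_{i+1}}-2\rho\le\frac12(G_{s_i}-2\rho)$. Since $n\ge64\ell$, we obtain $G_{s_n}\le3\rho$.

Before $s_*$, the velocities are nonnegative and satisfy $v_{s+1}\le v_s-\alpha_{s+1}\zeta/2$. Consequently
$$
n\,v_{s_{2n}}\le\sum_{s=s_n}^{s_{2n}}v_s\le3\rho,\qquad \sum_{i>2n}\alpha_{s_i}\le\frac{2v_{s_{2n}}}\zeta\le\frac{6\rho}{\zeta n}.
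$$
The times $s_i$ with $i>2n$ have total weight at most $6M\rho/(\zeta n)$. Steps 3 and 4 omit at most $3n+1$ near times, which proves the second claim. ∎

### B.3 Surviving Momentum Amplifies Disagreement

Call round $r$ **inertial** if
$$\pi(rE,rE+E)\ge\frac12\qquad\text{and}\qquad L(E+1)\sum_{s\in I_r}\alpha_s\le\frac1{32}.$$
The next lemma is the only place where we use that $y^k$ is not averaged.

**Lemma 4.** *Let $E\ge64$ and $j\ge2$. Suppose rounds $r,\dots,r+j$ are inertial, and device $k$ is near at a time $t\in I_{r+j}$ with $t\ge(r+j)E+64$. Then*
$$\alpha_s\le\frac{2\rho}\nu\Big(\frac E4\Big)^{1-j}\qquad\text{for all }s\in I_r.$$

*Proof.* Fix $s\in I_r$ with $\alpha_s>0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\mathbf 1^\perp$. For $c\in\mathbf 1^\perp$, consider the functional
$$x\mapsto\sum_ic_i\,\varsigma_i\,x[J_s^i],$$
where $\varsigma_i$ is the sign of device $i$'s noise in that coordinate. It has norm $\|c\|$.

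Apply this functional to every device. This gives vectors in $\mathbb R^N$, which we denote by $w_t,y_t,m_t$ in this proof. They vanish through time $s$ and follow the algorithm with gradient vector $H_tw_t+\nu c\,1_{\{t=s\}}$. The matrices $H_t$ are diagonal with entries in $[0,L]$, and they are fixed by the outcome. In particular, the vectors depend linearly on $c$.

*Comparison with zero curvature.* Within an inertial round, and before its final averaging, compare a device with its *free* trajectory. This has the same initial state and noise input, but $H_t=0$. Let $U_i$ be the largest absolute free position of device $i$ up to the time considered.

By (4) and $K\le E+1$, the errors in $w$ and $y$ are at most $1/32$ of the largest absolute actual position. That position is thus at most $2U_i$. Hence
$$
\text{the errors in }w\text{ and }y\text{ are at most }\frac{U_i}{16},\qquad\text{the error in }m\text{ is at most }\frac{U_i}{16E}.\tag{11}
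$$

At a communication time, define
$$\varphi=\|\Pi y\|=\|\Pi m\|,\qquad \chi=\sqrt N\,\big(|\bar m|+|\bar w|/E\big).$$
Averaging changes none of $y$, $\bar w$ and $\bar m$.

*Round $r$.* Put $\varphi_0=\nu\alpha_sK(s,rE+E-1)\|c\|$. The free trajectory has mean zero, its final $y$ has norm $\varphi_0$, and $\|U\|\le2\varphi_0$. By (11), at the end of the round
$$\varphi\ge\tfrac12\varphi_0\ge\tfrac12\nu\alpha_s\|c\|,\qquad \chi\le\frac{\varphi_0}{4E}\le\varphi.$$

*Later rounds.* Suppose an inertial round starts with $\chi\le\varphi$. Then $\|U\|\le E(\varphi+\chi)\le2E\varphi$. By (4), the free final $y$ is $\bar w\mathbf 1+\omega m$ for a scalar $\omega\ge(E-1)/2$. The free final value of $\chi$ is at most $2\chi$. By (11), the values at the end of the round satisfy
$$
\varphi'\ge\frac{E-1}2\varphi-\frac E8\varphi\ge\frac E4\varphi,\qquad \chi'\le2\chi+\frac\varphi4\le\frac{12}E\varphi'.
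$$
By induction, at time $t_0=(r+j)E$,
$$\varphi\ge\tfrac12\nu\alpha_s(E/4)^{j-1}\|c\|,\qquad \chi\le12\varphi/E.\tag{12}$$

*The last round.* By (12), the linear map $c\mapsto\Pi m_{t_0}$ from $\mathbf 1^\perp$ to itself is injective, hence onto. Choose a unit vector $c$ for which $\Pi m_{t_0}$ is a positive multiple of the projection of the $k$-th basis vector. Then
$$m_{t_0}^k\ge\Big(\sqrt{1-1/N}-\frac{12}E\Big)\varphi\ge\frac\varphi2,\qquad |\bar w_{t_0}|\le12\varphi.$$
The free displacement of device $k$ at time $t$ is $Q=(K(t_0,t)-1)m_{t_0}^k\ge16\varphi$. By (11),
$$w_t^k\ge Q-12\varphi-\frac{Q+12\varphi}{16}\ge\varphi.$$
The device is near at time $t$ and the functional has norm one, so $\varphi\le\rho$. Now apply (12). ∎

### B.4 Summing over Rounds

**Lemma 5.** *Assume (H), and let $n$ be an integer with $64\ell\le n\le E$. Then*
$$\sum_{t\in\mathcal N}|a_t|\lesssim\sqrt{nRV}+\frac{\Lambda T\rho}{\sigma\sqrt n}.$$
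*If $L\rho\le\zeta/10$, the last term can be replaced by $\ell\Lambda T\rho/(\zeta n)$.*

*Proof.* Split the rounds into *epochs* by cutting after every non-inertial round. Let $M_e$ be the maximum of $|W_t|$ over epoch $e$, including its right endpoint. We first show that
$$\sum_eM_e\lesssim\Lambda T.\tag{13}$$
By the variation bound in (6), it suffices to bound the sum of the minima of $|W_t|$ over the epochs. The last epoch has minimum $|W_T|=0$. Every other epoch ends in a non-inertial round $r$, and there are two cases.

- If $\pi(rE,rE+E)<\frac12$, then $\sum_{I_r}(1-\beta_t)>\frac12$. The minimum is at most $2\sum_{I_r}(1-\beta_t)|W_{t+1}|$.
- Otherwise $\sum_{I_r}\alpha_t>1/(32L(E+1))$. The minimum is at most $32L(E+1)\sum_{I_r}|a_t|$.

By (6) and the definition of $\Lambda$, these bounds sum to at most $4\Lambda T+16\kappa(E+1)\Lambda$. Since $\kappa\le4R$, (13) follows.

Within an epoch, let $r^*$ be the last inertial round with more than 64 near times. Each later inertial round contributes at most $\sqrt{nV_r}$. If $r^*$ does not exist, this holds for all inertial rounds of the epoch.

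Fix an integer $j_0\ge4$. Apply Lemma 3 to the epoch's non-inertial round, if any, and to those of the rounds $r^*-j_0,\dots,r^*$ that lie in the epoch. By Lemma 4, all earlier rounds of the epoch together have weight at most
$$
M_e\sum_{j>j_0}E\,\frac{2\rho}\nu\Big(\frac E4\Big)^{1-j}\lesssim M_e\,\frac{4^{4-j_0}\rho}{\sigma E}.
$$
For $j_0=4$, the right side is at most $M_e\rho/(\sigma\sqrt n)$. For $j_0=4+\lceil\ell\rceil$, it is at most $M_e\rho/(\zeta n)$.

Now sum over the at most $R$ epochs, using (13) and $\sum_r\sqrt{nV_r}\le\sqrt{nRV}$. ∎

### B.5 Completing the Proof

Since $\rho^2\asymp\Phi S/L$, we have
$$
\frac{L^2\rho^2E}{\sigma^2}\asymp\frac{\kappa\Phi}{NR},\qquad \Big(\frac{\mu T\rho}\sigma\Big)^2\asymp\frac{\Phi E}X,\qquad \Big(\frac{\mu R\rho}\zeta\Big)^2\asymp\frac\Phi Y,\tag{14}
$$
the last when $\zeta>0$. If (H) fails, then $\Phi\gtrsim NR/\kappa$ and (2) holds. This is the only use of that entry of (2). Assume (H) from now on.

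Take $n=\lfloor c_1E/\Phi\rfloor$ for a small absolute constant $c_1\le1/32$, so that $n\le E$. If $n<64\ell$, then $\Phi\gtrsim E/\ell$ and (2) holds.

Otherwise $n\asymp E/\Phi$, and Lemma 2 gives $\mu\sqrt{nRV}\le\sqrt{2c_1}$. For small enough $c_1$, the first term in Lemma 5 accounts for at most half of the right side of (8). Therefore
$$1\lesssim\frac{\mu\Lambda T\rho}{\sigma\sqrt n}\asymp\frac{\Lambda\Phi}{\sqrt X}.$$
If $L\rho\le\zeta/10$, we likewise obtain
$$1\lesssim\frac{\mu\ell\Lambda T\rho}{\zeta n}\asymp\frac{\ell\Lambda\,\Phi^{3/2}}{\sqrt Y}.$$
If $L\rho>\zeta/10>0$, then $\mu R\rho/\zeta\ge1/40$. By (14), $\Phi\gtrsim Y$, and so $\Phi^3\gtrsim Y$. If $\zeta=0$, then $Y=0$. This proves (2) in all cases.

Substituting $\Lambda\lesssim\sqrt\Phi$ into (2) gives (3). ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 A Descent Lemma

Our schedules consist of *stages*. A stage starts from a common point $w$, evaluates gradients $g_i^k$ at points $w_i^k$, and ends at $w^+$, where
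$$
w_j^k=w-\tau\sum_{i<j}\big[b_{ij}\bar g_i+c_{ij}(g_i^k-\bar g_i)\big],\qquad w^+=w-\tau\sum_iq_i\bar g_i.
$$
The coefficients are deterministic, $q$ is a probability vector, and
$$0\le c_{ij}\le b_{ij}\le q_i,\qquad \sum_ic_{ij}\le\theta_1,\qquad \sum_ic_{ij}^2\le\theta_2.$$
Only $\tau$ changes between stages. Put $\sigma_q^2=\sigma^2\|q\|^2/N$ and $\Theta=\theta_1^2\zeta^2+\theta_2\sigma^2$.

**Lemma 6.** *For $P\ge P_0$ stages, there are predetermined steps $\tau\le1/(16L)$ and a fixed convex combination $\hat w$ of the stages' starting points such that*
$$\mathbb EF(\hat w)-F^*\lesssim S+\frac{\sigma_q^2}{\mu P}+\frac{L\Theta}{\mu^2P^2}.$$

*Proof.* Condition on $w$. Let $\Delta=F(w)-F^*$ and $\Xi^2=\max_j\frac1N\sum_k\mathbb E\|w_j^k-w\|^2$. Smoothness and convexity give
$$\|\nabla F(w)\|\le\sqrt{2L\Delta},\qquad \Big(\frac1N\sum_k\|\nabla F_k(w)\|^2\Big)^{1/2}\le\zeta+\sqrt{2L\Delta}.$$
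Split $g_i^k$ into $\nabla F_k(w)$, a remainder with root mean square at most $L\Xi$, and a martingale difference. Subtracting the device average does not increase the root mean square. Minkowski's inequality therefore gives
$$\Xi\le\tau\big(2\sqrt{2L\Delta}+2L\Xi+\sigma_q+\sqrt{2\Theta}\big).$$
Since $\tau L\le1/16$, this implies $\Xi^2\le4\tau^2(8L\Delta+\sigma_q^2+2\Theta)$. The same splitting gives
$$\mathbb E\Big\|\sum_iq_i\bar g_i\Big\|^2\le3\big(2L\Delta+L^2\Xi^2+\sigma_q^2\big).$$

For any point $v$, Assumption 1 yields
$$\langle\nabla F_k(v),w-w^*\rangle\ge F_k(w)-F_k(w^*)+\frac\mu4\|w-w^*\|^2-L\|v-w\|^2.$$
Expanding $\|w^+-w^*\|^2$ and inserting these bounds, we obtain
$$
\mathbb E\|w^+-w^*\|^2\le\Big(1-\frac{\mu\tau}2\Big)\|w-w^*\|^2-\tau\Delta+4\tau^2\sigma_q^2+24L\tau^3\Theta.\tag{15}
$$

Use $\tau=1/(16L)$ in the first $\lfloor P/2\rfloor$ stages. The expected squared distance to $w^*$ is then
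$$d_0\lesssim D^2e^{-P/(128\kappa)}+\frac{\sigma_q^2+\Theta}{\mu L}.$$
In the remaining stages, indexed by $j=0,1,\dots$, use $\tau=6/(\mu(\gamma+j))$ with $\gamma=96\kappa$. Multiply (15) by $\mu(\gamma+j)^3/6$. The distance terms telescope because $u^3(1-3/u)\le(u-1)^3$ for $u\ge1$. Since $\gamma\lesssim P$,
$$\sum_j(\gamma+j)^2\,\mathbb E\Delta_j\lesssim\mu\gamma^3d_0+\frac{P^2\sigma_q^2}\mu+\frac{PL\Theta}{\mu^2}.$$
Divide by $\sum_j(\gamma+j)^2\gtrsim P^3$ and apply Jensen's inequality. Finally, $\mu D^2e^{-P/(128\kappa)}\le S$ by the definition of $P_0$. ∎

### C.2 Proof of Theorem 2

Each round is one stage, so $P=R$.

*Without momentum.* Take $\beta_t=0$ and $\alpha_t=\tau/E$. Then $q_i=b_{ij}=c_{ij}=1/E$, so we may use $\theta_1=1$ and $\theta_2=1/E$. Lemma 6 gives $\Phi\lesssim1+X+Y$.

*With momentum.* Fix $1\le n\le E-1$ and index the steps of a round by $i=0,\dots,E-1$. At step $0$, take $\alpha=\beta=0$, which erases the incoming momentum. At steps $i\ge1$, take
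$$\beta=1,\qquad \alpha=\frac{\tau}{n(E-i+1)}\,1_{\{i\le n\}}.$$
By (4), $q_i=1/n$ for $1\le i\le n$, and
$$b_{ij}=c_{ij}=\frac{j-i+1}{n(E-i+1)}\le\frac1E\qquad(1\le i<j\le n).$$
We may use $\theta_1=(n-1)/E$ and $\theta_2=\theta_1/E$. Lemma 6 gives
$$\Phi\lesssim\frac En+\theta_1X+\theta_1^2Y.$$
Put $U=1+X^{1/2}+Y^{1/3}$ and $n=\lceil E/(2U)\rceil$. The first term is at most $\min\{E,2U\}$. The other two sum to at most $U$, and they vanish when $U\ge E/2$. Hence $\Phi\lesssim\min\{E,U\}$.

*Regularity.* We have $\tau_r=\tau\le1/(16L)$. On the function $\mu z^2$, Lemma 1 shows that the weights for the endpoint of round $r$ are nonnegative within that round, with some sum $s_r\le\tau_r$. The round erases the incoming momentum and multiplies the incoming position by $1-2\mu s_r\in[0,1]$.

For an output at a round boundary, all weights are therefore nonnegative, and
$$2\mu\sum_ta_t=1-\prod_r(1-2\mu s_r)\le1,$$
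where the product runs over the preceding rounds. Convex combinations preserve this bound, so $\Lambda\le2$.

The matching lower bound is (2) with $\Lambda\le2$ and $\ell\asymp1$, together with $\Phi\gtrsim1$. ∎

### C.3 Proof of Theorem 3

*Part 1.* The virtual sequences still obey (1), and Lemma 3 places no condition on the incoming momentum along $u_k$. Lemmas 1–3 thus remain valid. By (5), we may apply Lemma 3 to every round with $M=2\Lambda T$. This gives Lemma 5 with $RT$ in place of $T$. Section B.5 then applies with $X/R^2$ and $Y/R^2$ in place of $X$ and $Y$.

*Part 2.* Use $P_0$ stages of $B=\lfloor R/P_0\rfloor$ rounds each, and put $T'=BE$. Take $\alpha=\beta=0$ at the first step of a stage. At its other steps, take $\beta=1$ and the constant $\alpha$ determined by
$$\alpha\sum_{i=1}^{T'-1}(T'-i+1)=\tau.$$
Then $\alpha\le2\tau/T'^2$ and $\|q\|^2\le2/T'$.

By (4), $b_{ij}=\alpha(j-i+1)/\tau$. Averaging both iterates erases all disagreement, so $c_{ij}=b_{ij}$ when $i$ and $j$ lie in the same round, and $c_{ij}=0$ otherwise. We may therefore use $\theta_1=2/B^2$ and $\theta_2=4/(B^4E)$. Since $P_0B\ge R/2$, Lemma 6 gives
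$$
\mathbb EF(\hat w)-F^*\lesssim S+\frac{LP_0^2(\zeta^2+\sigma^2/E)}{\mu^2R^4}=S\Big(1+\frac{P_0^2}{R^2}(X+Y)\Big).\qquad∎
$$
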